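\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof That Every ReLU Architecture\\ Fails to Encode Some Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder is meant to give different codes to different points of a data manifold. Lei, Luo, Yau and Gu showed that every ReLU architecture fails at this task on some manifold. Their argument compares the number of linear pieces of the network with a complexity measure of Peano curves.

We give a shorter proof, which counts neither pieces nor charts. Halving a ball once per neuron produces a segment on which the network is constant, and this segment crosses a Fermat spiral twice. The only tools are the kernel of a linear map and the intermediate value theorem. All dimensions are treated at once, and the manifold is an explicit smooth disk which a larger network does encode.
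\end{abstract}

\section{Introduction}

An autoencoder compresses data lying on an $m$-dimensional manifold $\Sigma\subset\R^n$ by a map $\varphi:\R^n\to\R^m$, where $m<n$. Exact reconstruction is possible only if $\varphi$ is injective on $\Sigma$. Lei, Luo, Yau and Gu \cite[Theorem 4.14]{LLYG} showed that, once the depth and widths of a ReLU encoder are fixed, some manifold defeats every choice of its weights. Their examples are arcs and products of arcs with cubes. These do embed in $\R^m$, so the failure is due to the network and not to the topology of the data. We reprove the theorem, keeping this feature, from two observations.

\paragraph*{Collapsed Segments}
A single neuron is affine on at least one half of any ball on which its input is affine. A network with $s$ neurons is therefore affine on a ball $2^s$ times smaller than any given one. Since it lowers the dimension, it is constant on a diameter of the small ball.

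\paragraph*{Spiral Disks}
Rotate each point $x$ of a flat disk through the angle $\pi|x|^2$. The result is again a disk. Because $|x|^2$ is strictly convex, no long segment can stay between two neighboring sheets of it.

\subsection{Contributions}
The contribution is the proof, which consists of Lemmas~\ref{lem:ball} and~\ref{lem:cross} and the few lines after Theorem~\ref{thm:main}. It uses no result of \cite{LLYG}, no bound on the number of linear regions, and no algebraic topology. It also gives a little more than the original statement: the disks are real-analytic, and they are all cut from one copy of $\R^m$ which no ReLU network of any size encodes.

\subsection{Organization}
Section~\ref{sec:previous} compares the argument with earlier ones. Section~\ref{sec:manifold} defines the disks and Section~\ref{sec:capability} proves the theorem. The appendix contains two complements on which the proof does not depend.

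\section{Previous Works}
\label{sec:previous}

\paragraph*{Rectified Linear Complexity}
The proof in \cite{LLYG} has five stages. It counts the cells of a hyperplane arrangement (Lemma 4.4 there) and deduces a bound on the number of pieces of a network (Theorem 4.5). It defines the complexity of a manifold by minimal atlases and compares it with that number (Theorem 4.12). It gives an obstruction to linear charts in terms of the Gauss map (Lemma 4.13). Finally it builds planar Peano curves recursively, and indicates the extension to higher dimensions (Theorem 4.14). None of these stages is needed below; in particular we do not estimate either complexity. The idea of using a spiral does come from \cite[Section 4.1]{LLYG}, which reports that a fixed autoencoder fails experimentally on a long enough Archimedean spiral.

\paragraph*{Topological Obstructions}
A manifold which does not embed in $\R^m$ has no continuous encoder at all. This is noted in \cite{LLYG} and developed by Batson et al.\ \cite{BHKR} and by Kvalheim and Sontag \cite{KS1,KS2}. The bare existence of a non-encodable manifold thus follows by quoting the Borsuk--Ulam theorem for the sphere $\mathbb{S}^m$. That route leaves the whole work to the quoted theorem. It also says nothing about the architecture, and it cannot produce disks such as those of \cite{LLYG}.

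\paragraph*{Approximation Lower Bounds}
Finding a segment on which a network is affine, and comparing the network there with an oscillating or strictly convex function, is a familiar method; see Telgarsky \cite{Tel}, Yarotsky \cite{Yar}, and Safran and Shamir \cite{SS}. In those arguments the direction of the segment can be fixed in advance. Here it must lie in a kernel that depends on the weights, which is why we look for a whole ball. The halving step that finds the ball may well be folklore. Rotations by a radius-dependent angle are also standard; compare the slow twists in \cite{DF}. We know of no earlier proof of the theorem that combines these ingredients.

\section{Manifold Structure}
\label{sec:manifold}

\subsection{Concepts and Notations}
Throughout, $1\le m<n$. We identify $\R^{m+1}$ with the span of the first $m+1$ coordinate vectors $e_1,\dots,e_{m+1}$ of $\R^n$. The Euclidean norm is $|\cdot|$, and $B(c,r)$ is the open ball with center $c$ and radius $r$.

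\begin{definition}[Encoding Map \cite{LLYG}]
A continuous map $\varphi:\R^n\to\R^m$ \emph{encodes} an $m$-dimensional manifold $\Sigma\subset\R^n$ if it maps $\Sigma$ homeomorphically onto $\varphi(\Sigma)$.
\end{definition}

\subsection{Spiral Disks}

\begin{definition}[Spiral Disk]
For $x\in\R^{m+1}$ and $R>0$, put
\[
 f(x)=x_1\cos(\pi|x|^2)+x_2\sin(\pi|x|^2),\qquad
 \Sigma_R=\{x\in\R^{m+1}: f(x)=0,\ |x|\le R\}.
\]
\end{definition}

To see that $\Sigma_R$ is a disk, let $\tau$ rotate the first two coordinates of $x$ clockwise through the angle $\pi|x|^2$ and fix the others. Since $|\tau(x)|=|x|$, the opposite rotation inverts $\tau$, so $\tau$ is a real-analytic diffeomorphism of $\R^{m+1}$. Its first component is $f$. Hence it carries $\Sigma_R$ onto the flat $m$-disk $\{y: y_1=0,\ |y|\le R\}$. For $m=1$, $\Sigma_R$ is an arc of Fermat's spiral.

\section{Learning Capability}
\label{sec:capability}

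\subsection{Main Ideas}
We look for two points of $\Sigma_R$ with the same code. Lemma~\ref{lem:ball} supplies a ball of radius $2$ on which the network is affine, and so a diameter on which it is constant. We have no control over the direction of this diameter, but Lemma~\ref{lem:cross} shows that every direction meets the spiral twice.

\subsection{ReLU Deep Neural Networks}

\begin{definition}[ReLU DNN]
The architecture $N(w_0,\dots,w_{k+1})$ represents the maps
\[
 \varphi_\theta=T_{k+1}\circ\sigma\circ T_k\circ\cdots\circ\sigma\circ T_1 ,
\]
where the $T_i:\R^{w_{i-1}}\to\R^{w_i}$ are affine, $T_{k+1}$ is linear, $\theta$ lists their coefficients, and $\sigma(t)=\max\{0,t\}$ acts on each coordinate. Its \emph{size} is the number $s=w_1+\dots+w_k$ of hidden neurons. We say that $N$ \emph{can encode} $\Sigma$ if some $\varphi_\theta$ encodes $\Sigma$.
\end{definition}

\begin{lemma}[Halving]
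\label{lem:ball}
If $N$ has size $s$, then for every $\theta$, every open ball of radius $2^s r$ contains an open ball of radius $r$ on which $\varphi_\theta$ is affine.
\end{lemma}

\begin{proof}
Treat the neurons one at a time, layer after layer. Suppose that the outputs of those already treated are affine on $B(c,2\rho)$. On this ball the input of the next neuron is affine, say $\ell(x)=\ell(c)+a\langle u,x-c\rangle$ with $a\ge0$ and $|u|=1$. If $\ell(c)\ge 0$, pass to the smaller ball $B(c+\rho u,\rho)$, where $\sigma(\ell)=\ell$. Otherwise pass to $B(c-\rho u,\rho)$, where $\sigma(\ell)=0$. After $s$ halvings the outputs of all neurons are affine, and so is $\varphi_\theta$.
\end{proof}

\subsection{Learning Difficulty}

\begin{lemma}[Two Crossings]
\label{lem:cross}
If $B(c,2)\subset\R^{m+1}$ lies in the half-space $x_1>0$, then $f$ has at least two zeros on each open diameter of $B(c,2)$.
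\end{lemma}

\begin{proof}
Choose a unit vector $v$ along the diameter with $\langle c,v\rangle\ge0$. For $0\le t<2$, the function
\[
 |c+tv|^2=|c|^2+2t\langle c,v\rangle+t^2
\]
is increasing and takes every value in $[\,|c|^2,|c|^2+4)$, so it passes through three consecutive integers. Where $|x|^2$ is an integer $j$, we have $f(x)=(-1)^jx_1$. Thus $f$ changes sign twice along the diameter, and the intermediate value theorem gives two zeros.
\end{proof}

\subsection{Non-Encodable Manifolds}

\begin{theorem}
\label{thm:main}
Let $N(w_0,\dots,w_{k+1})$ be any ReLU DNN with input dimension $w_0=n$ and latent dimension $w_{k+1}=m<n$. Let $s$ be its size and $R=2^{s+2}$. Then $N$ cannot encode the $m$-dimensional disk $\Sigma_R\subset\R^n$.
\end{theorem}

\begin{proof}
Fix any $\theta$ and restrict $\varphi_\theta$ to $\R^{m+1}$, where it is still a network of size $s$. The ball $B(\frac R2e_1,\frac R2)$ lies in $\{x_1>0,\ |x|<R\}$. By Lemma~\ref{lem:ball} it contains a ball $B(c,2)$ on which $\varphi_\theta$ is affine. A linear map $\R^{m+1}\to\R^m$ has a nonzero kernel, so $\varphi_\theta$ is constant on an open diameter of $B(c,2)$. By Lemma~\ref{lem:cross} this diameter contains two points of $\Sigma_R$. Hence $\varphi_\theta$ is not injective on $\Sigma_R$.
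\end{proof}

Both points satisfy $|x|<R$, so the open disk serves equally well if a manifold without boundary is wanted. Moreover, the full zero set of $f$ is diffeomorphic to $\R^m$ by $\tau$ and contains every $\Sigma_R$, so no ReLU DNN of any size encodes it.

The bottleneck condition $m<n$ is implicit in \cite{LLYG} and cannot be dropped. For $m>n$ there is no $m$-manifold in $\R^n$. For $m=n$ the architecture $N(n,2n,n)$ represents the identity $x=\sigma(x)-\sigma(-x)$, which encodes every $n$-manifold in $\R^n$.

\section{Conclusion}

A ReLU network that lowers the dimension collapses a segment inside every ball, and the relative length of that segment is bounded below in terms of the number of neurons alone. A spiral disk with enough turns meets the segment twice. This proves the theorem of Lei, Luo, Yau and Gu for every architecture with a bottleneck, in every dimension and codimension.

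\appendix
\section{Appendix}

\paragraph*{Larger Networks}
We check that the failure in Theorem~\ref{thm:main} is one of size only. The argument is the standard approximation by ridge functions; see \cite{Pin}.

\begin{theorem}
For every $R>0$, some ReLU DNN with one hidden layer encodes $\Sigma_R$.
\end{theorem}

\begin{proof}
Let $K=\{x\in\R^{m+1}:|x|\le R\}$. Call a function $h:K\to\R$ \emph{approximable} if the Lipschitz constant of $h-\sum_i b_i\sigma(\ell_i)$ on $K$ can be made arbitrarily small, where the sum is finite, the $b_i$ are real and the $\ell_i$ are affine. Approximable functions form a vector space, which is closed under $C^1$ limits because $K$ is convex.

The piecewise linear interpolant of $t^d$ on a fine grid $\{t_i\}$ of $[-R,R]$ is a constant plus a linear combination of the $\sigma(t-t_i)$, and its slope is uniformly close to that of $t^d$. So $\langle u,x\rangle^d$ is approximable for $|u|=1$ and $d\ge0$. By polarization these powers span all polynomials.

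Write $\tau=(f,g)$ with $g:\R^{m+1}\to\R^m$. The components of $g$ are everywhere convergent power series, hence $C^1$ limits of polynomials on $K$, hence approximable. Let $L$ be a Lipschitz constant of $\tau^{-1}$ on $K$. Choose a network $\varphi$ with one hidden layer such that $\varphi-g$ is $\frac1{2L}$-Lipschitz on $K$. Since $\tau=(0,g)$ on $\Sigma_R$, for $x,y\in\Sigma_R$ we get
\[
 |\varphi(x)-\varphi(y)|\ \ge\ |\tau(x)-\tau(y)|-\frac{|x-y|}{2L}\ \ge\ \frac{|x-y|}{2L}.
\]
Extended to $\R^n$ by ignoring the remaining coordinates, $\varphi$ encodes $\Sigma_R$.
\end{proof}

\paragraph*{Smaller Disks}
At the price of one citation, the radius in Theorem~\ref{thm:main} can be made polynomial in the widths. A plank is the closed region between two parallel hyperplanes. Bang's theorem \cite{Bang} states that if finitely many planks cover a convex body, then their widths add up to at least the minimal width of the body.

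\begin{theorem}
Theorem~\ref{thm:main} also holds with $R=4\prod_{i=1}^k(w_i+1)$.
\end{theorem}

\begin{proof}
Suppose that the inputs of a layer of $w$ neurons are affine on $B(c,(w+1)\rho)$. The zero sets of the nonconstant inputs extend to at most $w$ hyperplanes. Some point $c'$ with $|c'-c|\le w\rho$ has distance at least $\rho$ from all of them. Otherwise, by compactness, at most $w$ planks of width less than $2\rho$ would cover a closed ball of diameter $2w\rho$, contrary to Bang's theorem. No input changes sign on $B(c',\rho)\subset B(c,(w+1)\rho)$, so the outputs of the layer are affine there. Thus Lemma~\ref{lem:ball} holds with $\prod_i(w_i+1)$ in place of $2^s$, and the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\end{document}
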